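# Velocity and Gravity Estimation Using IMU and Bearing Measurements with One Static, Persistently Exciting Landmark Among Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many of the $N$ points tracked by a monocular camera must be static for a vehicle with an inertial measurement unit (IMU) to recover its velocity and the gravity vector. For bounded acceleration and an exact IMU, we show that one is enough, provided that its bearing is exact, always available and persistently exciting. Its identity is unknown, and the other $N-1$ bearings may be arbitrary signals. We propose an observer, of dimension linear in $N$, whose errors converge exponentially from all initial estimates, with an overshoot that depends on the outliers. With $k$ such landmarks, the integral of the velocity error is bounded uniformly over the outliers and grows at most logarithmically in $N/k$. This is optimal. For acceleration bound $\alpha$, excitation window $\delta$, excitation level $\mu\le1/16$ and a short camera-IMU offset, the minimax integral error after initialization equals $(\alpha\delta^2/\mu)\lfloor\log_2(N/k)\rfloor$ up to absolute constants. An error bound under small measurement errors and a pose estimator are also given.

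## I. Introduction

Vision-aided inertial navigation corrects the drift of an IMU with the bearings of points that are assumed to be at rest. In practice, a feature tracker also follows vehicles, people, reflections and occlusion boundaries, and such tracks can be the majority [1]. They are commonly rejected by checking their consistency with the IMU [1], [2]. This check has a blind spot: a point moving at constant velocity is perfectly consistent with the IMU, and simply suggests a different velocity for the vehicle.

Observers with global or almost global guarantees are now available for monocular bearings. Known landmarks were considered in [3], and unknown landmarks under interval excitation in [4]. Wang and Tayebi [5] estimated the body-frame landmark positions, velocity and gravity with a globally exponentially stable linear time-varying (LTV) observer, under a persistency of excitation (PE) condition on every bearing. Later work addressed odometry [6], and removed the landmarks from the state by means of optical flow [7], [8]. All these guarantees require every processed landmark to be static. The effect of outliers is examined numerically in [6].

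Arbitrarily corrupted sensors are the subject of secure state estimation. For a linear system with unconstrained initial state, tolerating $s$ corrupted sensors requires observability, or at least detectability, after any $2s$ sensors are deleted [9]–[11]. For a chain of integrators, the correct sensors must therefore form a strict majority. Prior information on the state can improve resilience [12]. The set-based estimator of [13] allows all sensors but one to be attacked, but returns a collection of candidate sets. These results suggest that more than half of the landmarks must be static.

In the present work, we show that one static landmark satisfying the PE condition of [5] suffices. The starting point is that this condition, together with bounded acceleration, confines the vehicle to a ball of explicit radius around the landmark. A track can then suggest a wrong velocity only over a bounded distance before it reveals itself. We turn this fact into a computable score that bounds the velocity error of any track, and we fuse $N$ single-landmark observers according to their scores. With exact measurements, the fused estimates converge exponentially, and the integral velocity error is at most logarithmic in $N/k$ (Theorem 1). A matching lower bound holds even when the outliers are points moving at constant velocities (Theorem 2). To our knowledge, these are the first convergence guarantees for a visual-inertial observer with a majority of arbitrary bearings.

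Several ingredients are borrowed. The LTV model is that of [5], and Riccati observers with forgetting are classical [14]. Scores with fading memory are used in supervisory observers [15]. Logarithmic mistake bounds, and their proofs by weight potentials and binary trees, come from online learning [16], [17].

## II. Mathematical Preliminaries

### A. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbb S^2$ for the unit sphere, $\mathbb{SO}(3)$ for the rotation group, and $e_3=[0,0,1]^\top$. The matrix $x^\times$ is defined by $x^\times y=x\times y$. For $x\in\mathbb S^2$, let $\pi(x)=I_3-xx^\top$, so that $\|\pi(x)y\|=\|x\times y\|$. Differential equations with measurable coefficients hold almost everywhere.

Let $f$ be a $C^2$ function from an interval of length $T$ to $\mathbb R^3$, with $\|f\|\le M$. If $\|\ddot f\|\le\alpha$, comparing $\dot f$ with its mean gives
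$$\|\dot f\|\le 2M/T+\alpha T/2. \tag{1}$$
If $f$ is a polynomial of degree at most two, Markov's inequality, applied in each direction, gives
$$\|\dot f\|\le 8M/T. \tag{2}$$

### B. Weighted Median

Let $w_1,\dots,w_N$ be positive weights with sum one. The weighted median of real numbers $\xi_1,\dots,\xi_N$ is the smallest $\xi_j$ such that $\sum_{i:\xi_i\le\xi_j}w_i\ge1/2$. For vectors in $\mathbb R^3$, $\operatorname{med}_w(\xi_i)$ is taken componentwise.

In each component, the entries that are at least as far from a given value as the median carry weight at least $1/2$. Hence, for every $\xi\in\mathbb R^3$ and every index set $\mathbb G$ of total weight greater than $1/2$,
$$\|\xi-\operatorname{med}_w(\xi_i)\|\le2\sum_i w_i\|\xi-\xi_i\|, \tag{3a}$$
$$\|\xi-\operatorname{med}_w(\xi_i)\|\le\sqrt3\max_{i\in\mathbb G}\|\xi-\xi_i\|. \tag{3b}$$

## III. Problem Formulation

### A. Kinematic Model

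Let $(R,p)\in\mathbb{SO}(3)\times\mathbb R^3$ be the pose of the vehicle and $v$ its body-frame velocity. Let $\eta=R^\top g$, where the gravity vector $g$ is constant and need not be known. Then
$$\dot R=R\omega^\times,\qquad \dot p=Rv,\qquad \dot v=-\omega^\times v+\eta+a,\qquad \dot\eta=-\omega^\times\eta, \tag{4}$$
where the angular velocity $\omega$ and the apparent acceleration $a$ are measured by the IMU.

**Assumption 1.** The signals $\omega$ and $a$ are continuous, and $\|\ddot p(t)\|\le\alpha$ for some $\alpha>0$ and all $t\ge0$.

Since $\ddot p=Ra+g$, such an $\alpha$ exists whenever $a$ is bounded, as it is in [5].

### B. Monocular Bearing Measurements

The camera has a known constant pose $(R_c,p_c)$ in the body frame. It provides $N$ *tracks*, which are measurable signals $z_i:\mathbb R_{\ge0}\to\mathbb S^2$, $i\in\mathbb I:=\{1,\dots,N\}$. Track $i$ is *static* if there is a constant $p_i\in\mathbb R^3$ such that, for all $t\geq 0$,
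$$z_i=\frac{R_c^\top(\rho_i-p_c)}{\|\rho_i-p_c\|},\qquad \rho_i:=R^\top(p_i-p). \tag{5}$$
For every track, define as in [5]
$$\Pi_i:=\pi(R_cz_i),\qquad y_i:=\Pi_ip_c. \tag{6}$$
A static track satisfies $y_i=\Pi_i\rho_i$. We also write $\bar\Pi_i:=R\Pi_iR^\top=\pi(RR_cz_i)$.

**Assumption 2.** There are constants $\delta,\mu>0$ and a set $\mathbb K\subseteq\mathbb I$ of $k\ge1$ static tracks such that
$$\frac1\delta\int_t^{t+\delta}\bar\Pi_i(\tau)\,d\tau\ge\mu I_3,\qquad \forall t\ge0,\ \forall i\in\mathbb K. \tag{7}$$

The tracks in $\mathbb K$ are called *reliable*, and the others *outliers*. The observer knows neither $\mathbb K$ nor $k$. Nothing is assumed about the outliers, which may agree with each other and depend on the whole motion. The setting of [5] is the case $\mathbb K=\mathbb I$. Note that (7) implies $\mu<1$.

**Lemma 1.** Under Assumptions 1–2, every reliable track satisfies
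$$\|\rho_i(t)\|\le r_*:=\frac{4\alpha\delta^2}{\mu}+\frac{2\|p_c\|}{\sqrt\mu},\qquad\forall t\ge0. \tag{8}$$

*Proof.* See Appendix A. ∎

**Remark 1.** A qualitative version of Lemma 1 can be deduced from [5, Proposition 1]. The observer there is an exponentially stable linear filter driven by the bounded signals $a$ and $\Pi_ip_c$. Its state is therefore bounded, and so is the true state to which it converges. Lemma 3 below shows that the order $\alpha\delta^2/\mu$ in (8) is attained.

From now on, $r>0$ is any known bound on $\|\rho_i\|$ for $i\in\mathbb K$. The choice $r=r_*$ is always valid. Applying (1) to $p_i-p$ with $T=2\sqrt{r/\alpha}$ gives
$$\|v(t)\|\le\bar v:=2\sqrt{\alpha r}. \tag{9}$$

Our objective is to estimate $v$, $\eta$ and the reliable landmark positions from $(\omega,a,z_1,\dots,z_N)$, and to determine how much error the outliers can force.

## IV. Observer Design

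The scheme runs one LTV observer per track, scores each observer, and takes a weighted median. The scores are not fed back to the observers.

### A. Landmark Position Estimation

For a static track, $x_i:=[\rho_i^\top,v^\top,\eta^\top]^\top$ satisfies $\dot x_i=Ax_i+Ba$ and $y_i=C_ix_i$, where
$$A=\begin{bmatrix}-\omega^\times&-I_3&0\\0&-\omega^\times&I_3\\0&0&-\omega^\times\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_3\\0\end{bmatrix},\qquad C_i=\begin{bmatrix}\Pi_i&0&0\end{bmatrix}. \tag{10}$$
For every $i\in\mathbb I$, let $\hat x_i=[\hat\rho_i^\top,\hat v_i^\top,\hat\eta_i^\top]^\top$ be generated by
$$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+Ba+u_i,\qquad u_i:=P_iC_i^\top(y_i-C_i\hat x_i),\\ \dot P_i&=AP_i+P_iA^\top-P_iC_i^\top C_iP_i+2\lambda P_i,\end{aligned} \tag{11}$$
with $\lambda>0$ and $P_i(0)=P_0$ symmetric positive definite. This is the single-landmark observer of [5], with a forgetting term that fixes the convergence rate in advance.

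Denote the three blocks of $u_i$ by $u_i^\rho,u_i^v,u_i^\eta$. Let $\tilde v_i:=v-\hat v_i$ and $\tilde\eta_i:=\eta-\hat\eta_i$ for $i\in\mathbb I$. For $i\in\mathbb K$, let $\tilde x_i:=x_i-\hat x_i$. Finally, set
$$E:=\max_{i\in\mathbb K}\|\tilde x_i(0)\|,\qquad T_o:=16\delta/\sqrt\mu.$$

**Lemma 2.** Under Assumptions 1–2, there is a constant $c$, depending only on $\delta,\mu,\lambda,P_0$, with the following properties. For every track, the solution of (11) exists for all $t\geq 0$ and $0<P_i^{-1}\le cI_9$. For every reliable track, the observability Gramian of $(A,C_i)$ on any interval of length $T_o$ is positive definite, $P_i\le cI_9$, and
$$\|\tilde x_i(t)\|+\|u_i(t)\|\le cEe^{-\lambda t}. \tag{12}$$

*Proof.* See Appendix B. ∎

Uniform observability is known from [5]; see also [18]. We include a proof because the constant must be independent of the motion.

### B. Velocity and Gravity Estimation

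Choose $0<\kappa<\lambda$ and let $\beta:=2+\ln N$. Let $\chi_i=1$ when $\|\hat\rho_i\|>2r$, and $\chi_i=0$ otherwise. The score $m_i$ of track $i$ is defined by
$$\begin{aligned}\dot m_i&=-\kappa m_i+\nu_i,\qquad m_i(0)=\beta r,\\ \nu_i&:=\|u_i^\rho\|+\frac{\|u_i^v\|}{\kappa}+\frac{\|u_i^\eta\|}{\kappa^2}+\chi_i\left(\|\hat v_i\|+\bar v\right).\end{aligned} \tag{13}$$
The first three terms of $\nu_i$ measure disagreement with the IMU. The last term charges a track whose landmark is estimated too far away to be reliable.

The analysis uses the nondecreasing functions
$$\ell_i(t):=e^{\kappa t}m_i(t)=\beta r+\int_0^te^{\kappa\tau}\nu_i(\tau)\,d\tau. \tag{14}$$
For $i\in\mathbb K$, $\chi_i=1$ implies $\|\tilde x_i\|>r$. By (9), the last term of $\nu_i$ is then at most $(1+2\bar v/r)\|\tilde x_i\|$. Thus (12) gives
$$\ell_i(t)\le\beta r+\Delta\quad\forall i\in\mathbb K,\qquad \Delta:=\frac{cE}{\lambda-\kappa}\Big(1+\frac1\kappa+\frac1{\kappa^2}+\frac{2\bar v}{r}\Big). \tag{15}$$
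The constant $\Delta$ depends neither on $N$ nor on the outliers.

The next result is the key step. It shows that the score controls the error of *every* observer, including those driven by outliers.

**Proposition 1.** Suppose that Assumptions 1–2 hold. For $i\in\mathbb I$ and $0\le s<t$, let $L:=t-s$ and
$$D:=\int_s^te^{\kappa(\tau-s)}\nu_i(\tau)\,d\tau=e^{-\kappa s}\big(\ell_i(t)-\ell_i(s)\big).$$
Then
$$\int_s^t\|\tilde v_i\|\,d\tau\le18r+7D, \tag{16}$$
$$L\|\tilde v_i(t)\|+L^2\|\tilde\eta_i(t)\|\le180r+80D. \tag{17}$$

*Proof.* See Appendix C. ∎

By (16), an outlier can accumulate an error of order at most $r$ without being charged. Trusting the tracks one after another could therefore cost an error of order $Nr$. To avoid this, we propose the estimates
$$\hat v:=\operatorname{med}_w(\hat v_i),\qquad\hat\eta:=\operatorname{med}_w(\hat\eta_i),\qquad w_i:=\frac{m_i^{-\beta}}{\sum_jm_j^{-\beta}}=\frac{\ell_i^{-\beta}}{\sum_j\ell_j^{-\beta}}. \tag{18}$$

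**Proposition 2.** Under Assumptions 1–2,
$$\int_0^\infty\sum_{i\in\mathbb I}w_i\|\tilde v_i\|\,dt\le18r+46r\ln\frac Nk+39\Delta. \tag{19}$$

*Proof.* See Appendix D. ∎

Let $\tilde v:=v-\hat v$ and $\tilde\eta:=\eta-\hat\eta$. Call track $i$ *asymptotically static* if the distance from some fixed point $p^*$ to its line of sight is integrable, that is,
$$\int_0^\infty\big\|\Pi_i\big(R^\top(p^*-p)-p_c\big)\big\|\,dt<\infty.$$
We can now state the first main result.

**Theorem 1.** Consider the observer (11), (13), (18) with $0<\kappa<\lambda$, and suppose that Assumptions 1–2 hold. For all initial estimates and all outliers, the following statements hold.

1. There is a constant $\Gamma$, which may depend on the initial estimates, the motion and the outliers, such that $\|\tilde v(t)\|+\|\tilde\eta(t)\|\le\Gamma e^{-\kappa t}$ for all $t\ge0$.
2. The integral error satisfies
$$\int_0^\infty\|\tilde v\|\,dt\le36r+92r\ln\frac Nk+78\Delta.$$
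3. For an absolute constant $c_0$ and all $t>0$,
$$t\|\tilde v(t)\|+t^2\|\tilde\eta(t)\|\le c_0\big(r+e^{-\kappa t/2}(\beta r+\Delta)\big).$$
4. Every reliable track has $w_i(t)\ge e^{-\Delta/r}/N$ for all $t\geq 0$. Every track that is not asymptotically static has $w_i(t)\to0$.

*Proof.* Let $\mathbb F$ be the set of tracks with $\ell_i(\infty)<\infty$. By (15), $\mathbb K\subseteq\mathbb F$, and so $w_i\to0$ for every $i\notin\mathbb F$.

For $i\in\mathbb F$, inequality (17) with $s=0$ shows that $\tilde v_i\to0$ and $\tilde\eta_i\to0$. From (4) and (11),
$$\tfrac{d}{dt}(R\tilde\eta_i)=-Ru_i^\eta,\qquad\tfrac{d}{dt}(R\tilde v_i)=R\tilde\eta_i-Ru_i^v.$$
Integrating from $t$ to infinity and using $\int_t^\infty\nu_i\le e^{-\kappa t}\ell_i(\infty)$ gives
$$\|\tilde\eta_i(t)\|\le\kappa^2\ell_i(\infty)e^{-\kappa t},\qquad\|\tilde v_i(t)\|\le2\kappa\ell_i(\infty)e^{-\kappa t}. \tag{20}$$
The total weight of $\mathbb F$ eventually exceeds $1/2$, and all estimates are bounded on bounded intervals. Hence item 1 follows from (3b).

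Item 2 follows from (3a) and Proposition 2.

For item 3, define
$$\mathbb G(t):=\{i\in\mathbb I:\ m_i(t)\le3\min_jm_j(t)\}. \tag{21}$$
The tracks outside $\mathbb G(t)$ have total weight at most $N3^{-\beta}\le1/9$. By (15), the tracks in $\mathbb G(t)$ satisfy $\ell_i(t)\le3(\beta r+\Delta)$. For these tracks, apply (17) with $s=t/2$, so that $D\le3e^{-\kappa t/2}(\beta r+\Delta)$. Item 3 then follows from (3b).

For item 4, (15) and $\ell_j\ge\beta r$ give, for $i\in\mathbb K$,
$$w_i\ge N^{-1}\big(1+\Delta/(\beta r)\big)^{-\beta}\ge e^{-\Delta/r}/N.$$
It remains to show that every $i\in\mathbb F$ is asymptotically static. The derivative of $p+R\hat\rho_i$ is $R(\tilde v_i+u_i^\rho)$. By (20), $p+R\hat\rho_i$ converges to some $p^*$ with error $O(e^{-\kappa t})$. Moreover,
$$\|\Pi_i(\hat\rho_i-p_c)\|=\|P_i^{-1}u_i\|\le c\|u_i\|,$$
which is integrable. The claim follows from the triangle inequality. ∎

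**Remark 2.** Exponential convergence can be obtained without knowing $\alpha$, $\delta$, $\mu$ or $r$. Delete the last term of $\nu_i$, take any $m_i(0)>0$, and compute the weights from
$$m_i(t)+e^{-\kappa t}\max_{\tau\le t}\|\hat\rho_i(\tau)\|.$$
Multiplied by $e^{\kappa t}$, this quantity is nondecreasing. It is bounded for reliable tracks by Lemmas 1–2. Whenever it is bounded for a track $i$, Proposition 1 applies to that track with an $r$ so large that $\chi_i\equiv0$. The proof of item 1 is then unchanged.

The observer also tolerates small measurement errors, including biases.

**Proposition 3.** Let Assumptions 1–2 hold for the true signals, and let $0<\kappa<\lambda$ with $\kappa\le1$. Suppose that the observer receives $\omega$, $a$ and the reliable unit bearings with measurable errors of norm at most $\varepsilon\le\sqrt\mu/(2+2\delta)$. Then, for every $L>0$,
$$\limsup_{t\to\infty}\big(L\|\tilde v(t)\|+L^2\|\tilde\eta(t)\|\big)\le c_0r+c_1e^{\kappa L}\frac{\varepsilon}{\kappa^3}. \tag{22}$$
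Here $c_0$ is an absolute constant, and $c_1$ depends only on $\alpha,\delta,\mu,r,\lambda,P_0,\|p_c\|$ and $\|g\|$.

*Proof.* See Appendix E. ∎

For fixed gains, taking $L=\kappa^{-1}\ln(1/\varepsilon)$ shows that the ultimate errors vanish as $\varepsilon\to0$. For small $\varepsilon$, the tuning $\kappa=\varepsilon^{1/3}$ with $L=1/\kappa$ gives ultimate errors $O(\varepsilon^{1/3})$ in velocity and $O(\varepsilon^{2/3})$ in gravity. These bounds are independent of $N$ and of the outliers.

### C. Pose Estimation

Suppose now that inertial positions $p_i$ are given for the tracks in a set $\mathbb I'\subseteq\mathbb I$.

**Assumption 3.** Each track in $\mathbb I'$ is either reliable, with the given position $p_i$, or not asymptotically static. At least three of the reliable landmarks in $\mathbb I'$ are non-aligned.

At each time, let $(\hat R,\hat p)$ be any minimizer over $\mathbb{SO}(3)\times\mathbb R^3$ of the weighted registration cost
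$$\sum_{i\in\mathbb I'}w_i\big\|p_i-\hat p-(1-\chi_i)\hat R\hat\rho_i\big\|^2. \tag{23}$$
A minimizer is available in closed form [19].

**Corollary 1.** Under the conditions of Theorem 1 and Assumption 3, $\hat R-R\to0$ and $\hat p-p\to0$. Moreover, $\hat p+\hat R\hat\rho_i\to p_i$ for every $i\in\mathbb K$.

*Proof.* Evaluate (23) at $(R,p)$. The reliable terms tend to zero by (12). The other residuals are bounded, because $p$ is bounded and $(1-\chi_i)\|\hat\rho_i\|\le2r$. Their weights tend to zero by Theorem 1. Hence the minimum of (23) tends to zero.

The reliable weights are bounded away from zero, so $p_i-\hat p-\hat R\rho_i\to0$ for the three non-aligned landmarks. Taking differences gives $(I_3-\hat RR^\top)(p_i-p_j)\to0$ for two linearly independent vectors $p_i-p_j$. The same then holds for their cross product. Thus $\hat RR^\top\to I_3$, and the other limits follow. ∎

**Remark 3.** Assumption 3 allows any number of the known landmarks to be replaced by tracks that never settle on a fixed point. It excludes a landmark that rests at a wrong position, which the scores cannot detect.

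## V. Performance Limits

This section shows that the uniform bounds of Theorem 1 cannot be improved in order. Fix $\alpha,\delta,\mu,N,k$ and $(R_c,p_c)$. A *scenario* consists of a motion, a gravity vector and $N$ tracks satisfying Assumptions 1–2. An *estimator* is any rule that computes estimates at time $t$ from the measurements on $[0,t]$, with outputs measurable in $t$. It may know all the fixed parameters. Define
$$\mathcal J(t_0):=\inf_{\text{estimators}}\ \sup_{\text{scenarios}}\int_{t_0}^\infty\|v-\hat v\|\,dt,$$
and set
$$n:=\Big\lfloor\log_2\frac Nk\Big\rfloor,\qquad b:=\frac{\alpha\delta^2}{32\pi^2\mu},\qquad\Omega:=\frac{4\pi\sqrt\mu}{\delta}.$$
Let $\gamma(t):=b[\cos\Omega t,\sin\Omega t,0]^\top$, so that $\|\ddot\gamma\|=\alpha/2$.

**Lemma 3.** Let $\mu\le1/16$. Suppose that the inertial position of the camera relative to a static landmark is $\gamma(t)+h(t)e_3$, with $|h(t)|\le b$. Then the track of that landmark satisfies (7).

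*Proof.* See Appendix F. ∎

**Theorem 2.** Let $0<\mu\le1/16$ and $1\le k\le N$. For every $t_0\ge T_o$,
$$\frac{b}{16}\,n\le\mathcal J(t_0)\le164\,r_*\,n. \tag{24}$$
In particular, if $\|p_c\|\le\alpha\delta^2/\sqrt\mu$, then $\mathcal J(t_0)$ equals $(\alpha\delta^2/\mu)\lfloor\log_2(N/k)\rfloor$ up to absolute constant factors.

Moreover, if $k\le N/2$, then for every sufficiently large $T$ and every estimator,
$$\sup_{\text{scenarios}}\|\tilde v(T)\|\ge\frac{b}{8T},\qquad\sup_{\text{scenarios}}\|\tilde\eta(T)\|\ge\frac{b}{4T^2}. \tag{25}$$
The lower bounds on the velocity error hold even if $g$ is known and all outliers are bearings of points moving at constant velocities.

*Proof. Upper bound.* For each track, compute the minimum-norm least-squares estimate of the state of (10) at time $T_o$ from the data on $[0,T_o]$. By Lemma 2, it is exact for reliable tracks. Start the observer at time $T_o$ from these estimates, with $r=r_*$. Then $E=\Delta=0$.

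If $n\ge1$, then $\ln(N/k)\le2n\ln2$, and item 2 of Theorem 1 gives the bound $164r_*n$. If $n=0$, then $k>N/2$. The reliable tracks have $\nu_i\equiv0$ and thus the largest weights. Their total weight exceeds $1/2$, so $\tilde v\equiv0$ by (3b).

*Lower bound.* Assume $n\ge1$. Fix a $C^2$ function $\psi$ on $\mathbb R_{\ge0}$ such that $0\le\psi(x)\le x$, with $\psi(x)=x$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. Let $\tau_j:=2^j\tau_0$, where $\tau_0\ge t_0$. For $\sigma\in\{-1,1\}^n$, define
$$h_\sigma(t):=\frac b8\sum_{j=1}^n\sigma_j\,\psi(t/\tau_j),\qquad V_\sigma:=\frac b8\sum_{j=1}^n\frac{\sigma_j}{\tau_j}.$$
The numbers $t/\tau_j$ that are smaller than $2$ have sum at most $4$. Therefore $|h_\sigma|\le b/2$. Choose $\tau_0$ so large that $|\ddot h_\sigma|\le\alpha/2$.

Since $2^nk\le N$, the tracks can be given labels $\sigma^{(i)}\in\{-1,1\}^n$ so that each label occurs at least $k$ times. Fix distinct heights $o_i\in[-b/2,b/2]$ and a gravity vector $g$. In scenario $\sigma$, let $R\equiv I_3$ and
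$$p+p_c=\gamma+h_\sigma e_3.$$
Let track $i$ be the bearing of the point $\big(o_i+(V_\sigma-V_{\sigma^{(i)}})t\big)e_3$. Assumption 1 holds by the choice of $\tau_0$. The tracks labeled $\sigma$ are static, and they satisfy (7) by Lemma 3.

Define
$$F_\sigma(t):=V_\sigma t-h_\sigma(t)=\frac b8\sum_{j=1}^n\sigma_j\big(t/\tau_j-\psi(t/\tau_j)\big).$$
The vector from the camera to point $i$ is $-\gamma+(o_i-V_{\sigma^{(i)}}t+F_\sigma)e_3$. The IMU reads $\omega=0$ and $a=\ddot\gamma-\ddot F_\sigma e_3-g$. Hence the measurements depend on $\sigma$ only through $F_\sigma$.

On $[0,\tau_j]$, the function $F_\sigma$ does not depend on $\sigma_j$. On the same interval, changing the sign of $\sigma_j$ changes the vertical velocity $V_\sigma-\dot F_\sigma$ by $b/(4\tau_j)$. An estimator returns the same value in both scenarios. Its error, averaged over all $\sigma$, is therefore at least $b/(8\tau_j)$ at every $t\le\tau_j$.

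Integrating over $[\tau_{j-1},\tau_j]$ gives $b/16$. Summing over $j$, the average integral error is at least $nb/16$, which proves (24).

*Pointwise bounds.* The same construction with a single sign $\sigma$ and $\tau_1=T$ gives the first inequality in (25). For the second, take $h_\sigma(t)=\frac b8\sigma\,\psi(t/T)^2$. Place point $i$ at height $o_i+\frac b8(\sigma-\sigma^{(i)})(t/T)^2$, and let the gravity vector be $g+\frac{\sigma b}{4T^2}e_3$. For large $T$, both scenarios satisfy Assumptions 1–2. They produce the same measurements on $[0,T]$, while their gravity vectors differ by $b/(2T^2)$. ∎

**Remark 4.** The construction has three further consequences.

- The initial states in these scenarios are uniformly bounded. By (25), no estimator can have an exponential error bound that is uniform over the scenarios when $k\le N/2$. The dependence of $\Gamma$ on the scenario in Theorem 1 is thus unavoidable.
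- Confinement alone does not give a finite worst-case integral error. For an estimator that ignores the camera, the argument applies with every $n$, so that error is infinite.
- Persistency cannot be replaced by excitation on a finite interval when $k\le N/2$. With a single sign and $\psi(x)=x$ for all $x$, the static tracks are still exciting on an initial interval. The two scenarios then have different velocities and identical measurements forever.

## VI. Conclusions

We studied velocity and gravity estimation from an IMU and $N$ monocular tracks, of which an unknown subset of $k$ tracks is static and persistently exciting. For bounded acceleration and exact measurements, $k=1$ suffices for exponential convergence. Under the conditions of Theorem 2, the unavoidable integral velocity error is proportional to $\lfloor\log_2(N/k)\rfloor$, and vanishes exactly when the reliable tracks form a strict majority. The proposed observer attains this order. As in [5], the reliable landmarks must remain visible at all times. The numerical constants have not been optimized, and the scheme has not been evaluated in simulation or experiment.

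## Appendix

### A. Proof of Lemma 1

Let $f:=p_i-p$. Then $\|f\|=\|\rho_i\|$, $\|\ddot f\|\le\alpha$ and $\|\bar\Pi_if\|=\|\Pi_ip_c\|\le\|p_c\|$.

Fix an interval in $\mathbb R_{\ge0}$ of length $T=4\delta/\sqrt\mu$. Let $M$ be the maximum of $\|f\|$ on it, attained at $t^*$, and choose a subinterval of length $\delta$ containing $t^*$. By (7), this subinterval contains a time $\tau$ with $\|\bar\Pi_i(\tau)f(t^*)\|\ge\sqrt\mu M$. Using (1),
$$\sqrt\mu M\le\|p_c\|+\|f(t^*)-f(\tau)\|\le\|p_c\|+\delta\Big(\frac{2M}{T}+\frac{\alpha T}{2}\Big)=\|p_c\|+\frac{\sqrt\mu}{2}M+\frac{2\alpha\delta^2}{\sqrt\mu}.$$
Hence $M\le r_*$. ∎

### B. Proof of Lemma 2

Let $\bar A$ be the value of $A$ at $\omega=0$, and let $\mathsf T:=\operatorname{blkdiag}(R,R,R)$. The transition matrix of $A$ is
$$\Phi(\tau,t)=\mathsf T(\tau)^\top e^{\bar A(\tau-t)}\mathsf T(t),$$
with $\bar A^3=0$. For any track, the matrix
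$$S_i(t):=e^{-2\lambda t}\Phi(0,t)^\top P_0^{-1}\Phi(0,t)+\int_0^te^{-2\lambda(t-\tau)}\Phi(\tau,t)^\top C_i^\top(\tau) C_i(\tau)\Phi(\tau,t)\,d\tau \tag{26}$$
is positive definite and satisfies $\dot S_i=-A^\top S_i-S_iA+C_i^\top C_i-2\lambda S_i$. Thus $P_i=S_i^{-1}$ exists for all $t$. The equation for $\hat x_i$ is linear with locally bounded coefficients, so its solution is also global. Since $\|C_i\|\le1$ and $\|\Phi(\tau,t)\|$ grows at most quadratically in $|t-\tau|$, $S_i$ has an upper bound depending only on $\lambda$ and $P_0$.

Now let $i\in\mathbb K$. For $t\le T_o$, the first term of (26) gives a uniform lower bound on $S_i$. For $t\ge T_o$ and $\xi\in\mathbb R^9$, one has $\|C_i(\tau)\Phi(\tau,t)\xi\|=\|\bar\Pi_i(\tau)q(\tau)\|$, where $q$ is a polynomial of degree at most two with
$$\|q(t)\|^2+\|\dot q(t)\|^2+\|\ddot q\|^2=\|\xi\|^2.$$
Let $M$ be the maximum of $\|q\|$ on $[t-T_o,t]$. By equivalence of norms, $M\ge c'\|\xi\|$ for some $c'>0$ depending only on $T_o$.

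Choose a subinterval $J$ of length $\delta$ that contains a maximizer. From (7), (2) and the triangle inequality in $L^2(J)$,
$$\Big(\frac1\delta\int_J\|\bar\Pi_iq\|^2d\tau\Big)^{1/2}\ge\sqrt\mu M-\frac{8M\delta}{T_o}=\frac{\sqrt\mu}{2}M.$$
This proves that the Gramian is positive definite. It also gives
$$S_i(t)\ge\tfrac14e^{-2\lambda T_o}\delta\mu c'^2I_9.$$

Finally, $\dot{\tilde x}_i=(A-P_iC_i^\top C_i)\tilde x_i$, and $W:=\tilde x_i^\top S_i\tilde x_i$ satisfies $\dot W=-2\lambda W-\|C_i\tilde x_i\|^2$. The two bounds on $S_i$ and the identity $u_i=P_iC_i^\top C_i\tilde x_i$ give (12). ∎

### C. Proof of Proposition 1

Fix any $j\in\mathbb K$ and define
$$e_\rho:=R(\rho_j-\hat\rho_i),\qquad e_v:=R\tilde v_i,\qquad e_\eta:=R\tilde\eta_i.$$
Whatever the signal $z_i$ is, these errors satisfy
$$\dot e_\rho=-e_v-Ru_i^\rho,\qquad\dot e_v=e_\eta-Ru_i^v,\qquad\dot e_\eta=-Ru_i^\eta. \tag{27}$$
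Let
$$D_1:=\int_s^t\Big(\|u_i^\rho\|+(\theta-s)\|u_i^v\|+\tfrac12(\theta-s)^2\|u_i^\eta\|\Big)d\theta,\qquad D_2:=\int_s^t\chi_i(\|\hat v_i\|+\bar v)\,d\theta.$$
Each of $1$, $x$ and $x^2/2$ is at most $e^x$ for $x\ge0$. Hence $D_1+D_2\le D$.

Consider the polynomial
$$q(\tau):=e_\rho(t)-(\tau-t)e_v(t)-\tfrac12(\tau-t)^2e_\eta(t).$$
Integrating (27) backward from $t$ gives, for $\tau\in[s,t]$,
$$\|e_\rho(\tau)-q(\tau)\|\le D_1,\qquad\|e_v(\tau)+\dot q(\tau)\|\le\int_\tau^t\big(\|u_i^v\|+(\theta-\tau)\|u_i^\eta\|\big)d\theta.$$
By Fubini's theorem, the second inequality implies
$$\int_s^t\|e_v+\dot q\|\,d\tau\le D_1. \tag{28}$$

Let $Z:=\{\tau\in[s,t]:\chi_i(\tau)=0\}$. On $Z$ one has $\|e_\rho\|\le3r$, and so $\|q\|\le\varrho:=3r+D_1$.

Choose an orthonormal basis such that $\ddot q$ is a multiple of the first vector and $\dot q(t)$ lies in the span of the first two. In this basis, the first coordinate of $q$ has at most two monotone pieces, the second is monotone, and the third is constant. Each monotone piece has variation at most $2\varrho$ while it lies in $[-\varrho,\varrho]$. Therefore
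$$\int_Z\|\dot q\|\,d\tau\le6\varrho.$$
With (28), this gives $\int_Z\|e_v\|\,d\tau\le18r+7D_1$. Outside $Z$, inequality (9) gives $\|e_v\|\le\chi_i(\|\hat v_i\|+\bar v)$, which contributes at most $D_2$. This proves (16).

From (16) and (28), $\int_s^t\|\dot q\|\,d\tau\le18r+8D$. Let $\vartheta:=(\tau-s)/L\in[0,1]$. Since $\dot q$ is affine,
$$L\dot q(t)=\int_s^t(6\vartheta-2)\,\dot q\,d\tau,\qquad L^2\ddot q=\int_s^t(12\vartheta-6)\,\dot q\,d\tau.$$
The two kernels are bounded in absolute value by $4$ and $6$. Since $\dot q(t)=-e_v(t)$ and $\ddot q=-e_\eta(t)$, inequality (17) follows. ∎

### D. Proof of Proposition 2

Let $\Lambda:=\ln(N/k)$, and define
$$G_i(t):=\int_0^t\|\tilde v_i\|\,d\tau-7\ell_i(t),\qquad\zeta_i(t):=G_i(t)-\min_{0\le s\le t}G_i(s).$$
By (16) and $D\le\ell_i(t)-\ell_i(s)$, one has $0\le\zeta_i\le18r$. The function $\zeta_i$ is locally absolutely continuous, and $\zeta_i(0)=0$. The running minimum is nonincreasing, so almost everywhere
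$$\|\tilde v_i\|\le\dot\zeta_i+7\dot\ell_i. \tag{29}$$
We bound the weighted integrals of the two terms on $[0,T]$.

For the first term, let $\phi_i:=\ell_i^{-\beta}$ and $\Sigma:=\sum_i\phi_i$. These functions are nonincreasing and $w_i=\phi_i/\Sigma$. Hence $-\dot w_i\le-\dot\phi_i/\Sigma$, where the right side is nonnegative. Integration by parts gives
$$\int_0^T\sum_iw_i\dot\zeta_i\,dt=\sum_iw_i(T)\zeta_i(T)-\int_0^T\sum_i\dot w_i\zeta_i\,dt\le18r\Big(1+\ln\frac{\Sigma(0)}{\Sigma(T)}\Big).$$
Here $\Sigma(0)=N(\beta r)^{-\beta}$, and $\Sigma(T)\ge k(\beta r+\Delta)^{-\beta}$ by (15). The logarithm is thus at most $\Lambda+\Delta/r$, so
$$\int_0^T\sum_iw_i\dot\zeta_i\,dt\le18r(1+\Lambda)+18\Delta. \tag{30}$$

For the second term, consider the power mean
$$H:=\Big(\frac1N\sum_i\ell_i^{1-\beta}\Big)^{-1/(\beta-1)}.$$
Jensen's inequality gives $\Sigma/N\ge H^{-\beta}$. Consequently,
$$\dot H=\frac{H^\beta}{N}\sum_i\phi_i\dot\ell_i\ge\sum_iw_i\dot\ell_i.$$
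Moreover, $H(0)=\beta r$, and (15) gives $H(T)\le e^{x}(\beta r+\Delta)$ with $x:=\Lambda/(\beta-1)\in[0,1]$. Using $e^x\le1+2x\le3$ and $\beta/(\beta-1)\le2$, one obtains
$$\int_0^T\sum_iw_i\dot\ell_i\,dt\le2x\beta r+3\Delta\le4r\Lambda+3\Delta. \tag{31}$$
Combining (29)–(31) and letting $T\to\infty$ proves (19). ∎

### E. Proof of Proposition 3

Let $\omega_m,a_m,z_i^m$ be the measured signals, from which $A$, $C_i$ and $y_i$ are now built. Let $\dot R_m=R_m\omega_m^\times$ with $R_m(0)=I_3$. Below, $c_1$ may increase from line to line, with the dependence stated in the proposition.

For $\tau\in[t,t+\delta]$, let $U_m:=R_m(t)^\top R_m(\tau)$ and $U:=R(t)^\top R(\tau)$. The derivative of $U_mU^\top$ has norm at most $\varepsilon$, so $\|U_m-U\|\le\delta\varepsilon$. For $i\in\mathbb K$, the unit vectors $U_mR_cz_i^m$ and $UR_cz_i$ therefore differ by at most $(1+\delta)\varepsilon\le\sqrt\mu/2$.

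Since $\|\pi(x)\xi\|=\|x\times\xi\|$, the triangle inequality in $L^2$ shows that $\pi(R_mR_cz_i^m)$ satisfies (7) with $\mu/4$ in place of $\mu$. The bounds on $S_i$ in Appendix B use only this property, so they remain valid with new constants.

For $i\in\mathbb K$, the true state satisfies $\|x_i\|\le r+\bar v+\|g\|$. Hence
$$\dot x_i=Ax_i+Ba_m+d_i,\qquad y_i=C_ix_i+d_i',\qquad\|d_i\|+\|d_i'\|\le c_1\varepsilon.$$
The error $\tilde x_i$ obeys the uniformly exponentially stable system of Appendix B, with input $d_i-P_iC_i^\top d_i'$. Thus $\limsup(\|\tilde x_i\|+\|u_i\|)\le c_1\varepsilon$. The estimate preceding (15) then gives
$$\limsup_{t\to\infty}m_i(t)\le c_1\varepsilon/\kappa^3,\qquad\forall i\in\mathbb K. \tag{32}$$

For an arbitrary track $i$, equations (27) hold with $R_m$ in place of $R$ and $u_i-d_j$ in place of $u_i$. Appendix C therefore proves (17) with $D$ replaced by $D+c_1e^{\kappa L}\varepsilon/\kappa^3$. For $s=t-L$, one has $D\le e^{\kappa L}m_i(t)$. Apply this to the tracks in the set $\mathbb G(t)$ of (21), whose scores are at most three times any reliable score. Then (32) and (3b) give (22). ∎

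### F. Proof of Lemma 3

Let $f:=\gamma+he_3$, so that $\|f\|^2\le2b^2$. It suffices to show that, for every unit vector $\xi$, the mean of $\|\xi\times f\|^2$ over any window of length $\delta$ is at least $2b^2\mu$. Write $\xi=\xi_h+\xi_3e_3$ with $\xi_h\perp e_3$.

Suppose first that $\|\xi_h\|\ge1/2$. The third component of $\xi\times f$ is $b\|\xi_h\|\sin(\Omega t-\varphi)$ for a constant $\varphi$. One has $\Omega\delta\le\pi$, and $0\le(\sin x)/x\le1-x^2/\pi^2$ on $(0,\pi]$. The mean square of this component is therefore at least
$$\frac{b^2}{8}\Big(1-\frac{\sin\Omega\delta}{\Omega\delta}\Big)\ge\frac{b^2\Omega^2\delta^2}{8\pi^2}=2b^2\mu.$$

If $\|\xi_h\|<1/2$, the horizontal part of $\xi\times f$ has norm $\|\xi_3\gamma-h\xi_h\|\ge b(\sqrt3-1)/2$ at all times. Its square exceeds $b^2/8\ge2b^2\mu$. ∎
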